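# Minimizing Cost with Multiple Reserves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer who procures by reverse auction can give each seller its own reserve price, a ceiling on what that seller may be paid. We determine how well such reserves can be optimized from data. The input is a list of cost profiles with costs in $[1,H]$, where $H$ is the price of buying outside the auction, and the objective is the buyer's total spend under the VCG mechanism. The corresponding revenue problem has constant-factor approximations. For spend, the threshold is $H^{1/3}$. We give an $O((H\log H)^{1/3})$-approximation for every matroid environment, using only two distinct prices, and show that an $H^{1/3-\epsilon}$-approximation is NP-hard even for a single item.

We then determine the effect of limited participation. If at most $d$ sellers bid in each single-item auction, the threshold is
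$$\rho(d,H)=\min_{K\ge1}\big(H\,d^{K(K-1)/2}\big)^{1/(K+2)}.$$
We achieve $O(\rho\log^2H)$, and $\rho^{1-\epsilon}$ is NP-hard for all large $d$ and $H$. Two sellers per auction admit a 2-approximation, while three already force the ratio $2^{\Theta(\sqrt{\log H})}$. The same thresholds govern efficient online learning.

## 1. INTRODUCTION

Reserve prices protect an auctioneer against a lack of competition. When the same bidders return many times, each can be given a reserve fitted to past bids. For an auctioneer who is *selling*, this problem has been studied in several forms.

*Offline optimization.* Roughgarden and Wang [2016] defined the Maximizing Multiple Reserves (MMR) problem: choose the reserve vector that maximizes VCG revenue on $m$ given valuation profiles. They proved it APX-hard and gave a $\frac12$-approximation for matroids. Paes Leme et al. [2016] independently proved NP-hardness. Linear programming improves the factor to 0.684 for one item [Derakhshan et al. 2019] and to 0.63 for identical units [Derakhshan et al. 2021].

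*Batch learning.* When the profiles are i.i.d. samples, offline guarantees extend to the underlying distribution by the uniform convergence bounds of Morgenstern and Roughgarden [2015].

*Online no-regret learning.* Roughgarden and Wang also obtained the factor $\frac12$ for adversarial sequences of profiles. Later work treats oracle-efficient learners [Dudík et al. 2017] and bandit feedback [Niazadeh et al. 2023; Quinn and Aggarwal 2026].

One of the two applications that Roughgarden and Wang offer as motivation is the FCC Incentive Auction, in which broadcasters received individual opening bids. In that auction the auctioneer was *buying*. This raises a question that, to our knowledge, has not been considered: how well can a buyer choose multiple reserves?

As exact optimization problems, buying and selling are equivalent. Suppose the buyer needs $k$ units and can get them elsewhere at price $H$. Replacing each cost $c$ by the valuation $H-c$ turns the buyer's spend into $kH$ minus a revenue. Approximation guarantees do not survive this change. A $\beta$-approximation to revenue bounds the spend per profile only by $\beta\cdot\mathrm{OPT}+(1-\beta)kH$. For constant $\beta<1$ this is a ratio of $\Theta(H)$, and every reserve vector achieves ratio $H$.

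Earlier work on payments in procurement addresses different problems. The frugality literature compares payments on a single profile with a competitive benchmark [Archer and Tardos 2002; Talwar 2003]. Minooei and Swamy [2013] minimize payments under correlated costs over general randomized mechanisms. Palazzotto and Cristi [2026] also assume a bounded ratio of costs, and study how anonymous caps affect the efficiency of first-price auctions.

### 1.1. Our Results

We call the buyer's problem Reverse MMR. Its polynomial-time approximability is as follows, where $d$ bounds the number of sellers who bid in any one profile. The lower bounds assume $NP\not\subseteq RP$.

| Environment | Best ratio |
|---|---|
| all matroids; or one item with $d\ge H^{1/3}$ | $H^{1/3\pm o(1)}$ |
| one item, $d=H^\gamma$, $\frac17\le\gamma\le\frac13$ | $H^{(1+\gamma)/4\pm o(1)}$ |
| one item, $d=H^\gamma$, $\frac1{12}\le\gamma\le\frac17$ | $H^{(1+3\gamma)/5\pm o(1)}$ |
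| one item, any $d\to\infty$ | $\rho(d,H)^{1\pm o(1)}$ |
| one item, any $3\le d\le H$ | $\exp\big(\Theta(\sqrt{\log d\,\log H})\big)$ |
| one item, $d=2$ | at most 2 |

The exponent of $H$ is thus a piecewise linear function of $\gamma$ with infinitely many pieces. For small fixed $d\ge3$ we do not determine the constant hidden in the $\Theta$.

Our matroid algorithm uses two distinct prices, and the lower bound shows that more prices cannot improve its exponent in polynomial time. The upper bounds come from convex relaxations whose rounding does not look at the profiles. They therefore extend to online and batch learning (Section 4), apart from the 2-approximation, which we prove only offline. The lower bounds extend as well (Section 6).

The difficulty has a simple source. If a seller has a high reserve, then the buyer must admit one of its rivals, or else pay that reserve. Admitting the rival raises the rival's reserve, which creates the same obligation at a lower price. These obligations are dual Horn clauses, and $H$ limits how long a chain of them can be.

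Several of our tools come from the study of such clauses. Geometric rounding thresholds were used for Horn satisfiability by Zwick [1998]; see also Guruswami and Zhou [2012]. Self-composition and reductions from projection games are standard for Min Horn Deletion and for monotone satisfying assignments [Khanna et al. 2001; Alekhnovich et al. 2001; Dinur and Safra 2004]. The work here is to account for the range of prices that each link of a chain consumes, tightly enough that the two bounds meet. For this we need the near-optimal projection games of Minzer and Zheng [2024].

## 2. PRELIMINARIES

### 2.1. Matroid Environments

There is a set $E$ of $n$ sellers and a matroid on $E$, given by an independence oracle, with rank function $\mathrm{rk}$ and rank $k\ge1$. The buyer needs $k$ units. It may buy one unit from each member of an independent set, and buys the rest outside at price $H\ge8$ each. In the *single-item* case every singleton is independent and $k=1$.

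A *coloop* of $A\subseteq E$ is an element $i\in A$ with $\mathrm{rk}(A-i)<\mathrm{rk}(A)$. We write $x(A)=\sum_{i\in A}x_i$ and $u_+=\max\{u,0\}$.

A *profile* is a vector $\mathbf c\in([1,H]\cup\{\infty\})^n$, where $c_i=\infty$ means that $i$ does not bid. Thus $H$ is the ratio of the outside price to the least possible cost.

### 2.2. The Reverse VCG Mechanism with Non-Anonymous Reserves

Given reserves $\mathbf r\in[1,H]^n$, seller $i$ is *active* if $c_i\le r_i$. The winners are a minimum-cost basis $B$ of the active sellers, found greedily. Winner $i$ is paid the smaller of $r_i$ and the least cost of an active $j\notin B$ with $B-i+j$ independent (or $r_i$ if there is no such $j$). This mechanism is truthful.

The *spend* $C(\mathbf r,\mathbf c)$ is the sum of these payments plus $H(k-|B|)$. Reverse MMR asks for $\mathbf r$ minimizing $\sum_{j=1}^mC(\mathbf r,\mathbf c^j)$.

Like Derakhshan et al. [2019, 2021], we analyze one price level at a time. Let $N_t$ be the number of units bought at a price above $t$. It is nonincreasing in $t$, and
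$$C=\int_0^HN_t\,dt,\qquad C\ge k,\qquad C\ge tN_t. \tag{1}$$

**LEMMA 2.1 (COST DECOMPOSITION LEMMA).** *For $0\le t<H$, let $A_t$ be the set of active sellers with cost at most $t$. Then*
$$N_t=k-\mathrm{rk}(A_t)+\big|\{i: i\text{ is a coloop of }A_t\text{ and }r_i>t\}\big|.$$

PROOF. By the greedy rule, the winners of cost at most $t$ form a basis $B_t$ of $A_t$. Each of the other $k-\mathrm{rk}(A_t)$ units is bought outside or from a winner of cost above $t$, and so its price exceeds $t$.

A winner $i\in B_t$ is paid more than $t$ exactly when $r_i>t$ and no $j\in A_t\setminus B_t$ makes $B-i+j$ independent. Since $B_t$ spans any such $j$, the set $B-i+j$ is independent if and only if $B_t-i+j$ is. No $j$ has this property precisely when $i$ is a coloop of $A_t$. Finally, every coloop of $A_t$ lies in $B_t$. □

For a single item and $t<H$, the lemma says:
$$C>t\iff A_t=\emptyset,\ \text{ or }\ A_t=\{i\}\text{ with }r_i>t. \tag{2}$$
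In particular, the spend is at most the reserve of any active seller.

### 2.3. The Threshold Function

For $d\ge2$ and $u\ge1$, let
$$\Phi_d(u)=u^2\prod_{j\ge0}\max\{1,u/d^j\}=\max_{K\ge1}\ u^{K+2}d^{-K(K-1)/2}.$$
This function is continuous and strictly increasing. The solution of $\Phi_d(\rho)=H$ is the quantity $\rho(d,H)$ in the abstract. It is nondecreasing in $d$, and equals $H^{1/3}$ when $d\ge H^{1/3}$. For $d\le H$,
$$\tfrac13\sqrt{\ln d\ln H}\ \le\ \ln\rho(d,H)\ \le\ \tfrac32\sqrt{\ln d\ln H}. \tag{3}$$
For the upper bound, take $K=\lceil\sqrt{\ln H/\ln d}\,\rceil$. For the lower bound, $K=1$ is immediate, and for $K\ge2$ use $K(K-1)/2\ge K^2/4$, $K+2\le2K$ and the AM–GM inequality.

## 3. THE OFFLINE OPTIMIZATION PROBLEM: ALGORITHMS

Our algorithms share one template. An *$\alpha$-surrogate* consists of a polytope $X$, a convex function $G_{\mathbf c}$ on $X$ for each profile, a randomized map $\mathrm{Round}$ from $X$ to reserve vectors, and a map $\mathbf r\mapsto x(\mathbf r)\in X$. Neither map depends on $\mathbf c$. We require, for all $x$, $\mathbf r$ and $\mathbf c$:

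- **(S1)** $\mathbb E\,C(\mathrm{Round}(x),\mathbf c)\le G_{\mathbf c}(x)$;
- **(S2)** $G_{\mathbf c}(x(\mathbf r))\le\alpha\,C(\mathbf r,\mathbf c)$.

Minimizing $\sum_jG_{\mathbf c^j}$ and rounding the minimizer gives an $\alpha$-approximation in expectation. Our functions are piecewise linear, with efficiently computable values and subgradients, so the ellipsoid method minimizes them in polynomial time. We treat arithmetic as exact; rational approximations to the parameters affect only constant factors.

### 3.1. Warm-Up: Two Prices for Every Matroid

Set $\lambda=\ln H$, $a=(\lambda H)^{1/3}$ and $b=H/a$. Since $4\le\lambda^2\le H$, we have $2\le\lambda\le a\le b<H$.

For a profile $\mathbf c$, let $L=\{i:c_i\le a\}$ and $M=\{i:a<c_i\le b\}$, and let $P$ be the set of coloops of $L$. For $x\in X=[0,1]^n$, define
$$D(x)=\max_{L\subseteq F\subseteq E}\big[k-\mathrm{rk}(F)-x(M\setminus F)\big],$$
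$$G_{\mathbf c}(x)=ak+2b\,(k-\mathrm{rk}(L))+\lambda b\,x(P)+H\,D(x).$$
The function $D$ is convex and nonnegative. A maximizing $F$, and hence a subgradient, can be found by submodular function minimization.

**Rounding Algorithm (Matroid Case)**

> Put each seller $i$ in $S$ independently with probability $1-e^{-\lambda x_i}$.
> Set $r_i=b$ for $i\in S$, and $r_i=a$ otherwise.

The next lemma uses the Poisson clock argument of Calinescu et al. [2007].

**LEMMA 3.1.** $\mathbb E\big[k-\mathrm{rk}(L\cup(S\cap M))\big]\le D(x)+e^{-\lambda}(k-\mathrm{rk}(L))$.

PROOF. Give seller $i$ an independent exponential clock of rate $x_i$, and let $S_s$ be the set of clocks that have rung by time $s$. Then $S_\lambda$ is distributed as $S$. Let $F_s$ be the span of $L\cup(S_s\cap M)$, and let $f(s)=\mathbb E[k-\mathrm{rk}(F_s)]$.

The rank of $F_s$ grows by one exactly when a clock in $M\setminus F_s$ rings. By the definition of $D$,
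$$f'(s)=-\mathbb E\,x(M\setminus F_s)\le-(f(s)-D(x)).$$
Hence $f(\lambda)-D(x)\le e^{-\lambda}(f(0)-D(x))\le e^{-\lambda}f(0)$. □

**THEOREM 3.2.** *The construction above is a $3(H\ln H)^{1/3}$-surrogate. Hence Reverse MMR has a randomized polynomial-time $O((H\log H)^{1/3})$-approximation in matroid environments.*

PROOF. For (S1), apply Lemma 2.1 to the rounded reserves:

- for $t<a$, we have $N_t\le k$;
- for $a\le t<b$, we have $N_t\le N_a=k-\mathrm{rk}(L)+|P\cap S|$;
- for $b\le t<H$, we have $N_t=k-\mathrm{rk}(L\cup(S\cap M))$.

Integrate, and use $\mathbb E|P\cap S|\le\lambda x(P)$, Lemma 3.1, and $He^{-\lambda}=1\le b$.

For (S2), fix any $\mathbf r$, and let $x(\mathbf r)$ be the indicator of $S^*=\{i:r_i>a\}$. Under $\mathbf r$ we have $A_a\subseteq L$, and every member of $P\cap S^*$ is a coloop of $A_a$. So
$$N_a\ge k-\mathrm{rk}(L)+|P\cap S^*|.$$
Also $A_b\subseteq L\cup(S^*\cap M)$, and the rank of this set is at most $\mathrm{rk}(F)+|(S^*\cap M)\setminus F|$ for every $F\supseteq L$. So $N_b\ge D(x(\mathbf r))$. By (1),
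$$G_{\mathbf c}(x(\mathbf r))\le ak+\lambda bN_a+HN_b\le\Big(a+\frac{\lambda b}{a}+\frac Hb\Big)C(\mathbf r,\mathbf c)=3a\,C(\mathbf r,\mathbf c).\qquad\square$$

### 3.2. A Single Item with Few Sellers per Auction

Now suppose that $k=1$ and that each profile has at most $d$ finite costs. We first define a relaxation for an arbitrary grid $H=p_0>p_1>\dots>p_{K+1}\ge1$.

Let $X$ consist of the arrays with
$$0=x_{i,0}\le x_{i,1}\le\dots\le x_{i,K}\le x_{i,K+1}=1\qquad\text{for each seller }i.$$
For $1\le\ell\le K$, let $x(\mathbf r)_{i,\ell}$ be the indicator of $r_i>p_{\ell+1}$.

Fix a profile. If $c_i\le p_1$, let $\ell(i)$ be the largest $\ell$ with $c_i\le p_\ell$, and put $y_i=x_{i,\ell(i)}$. This variable represents the event that $i$ is active. For $0\le\ell\le K$, let $B_\ell=\{i:c_i\le p_{\ell+1}\}$ and
$$z_\ell(x)=\big(1-y(B_\ell)\big)_++\sum_{i\in B_\ell}\big(x_{i,\ell}-y(B_\ell-i)\big)_+ .$$
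This convex function has a term for each of the cases in (2).

**LEMMA 3.3.** $z_\ell(x(\mathbf r))\le\mathbf 1[C(\mathbf r,\mathbf c)>p_{\ell+1}]$.

PROOF. At $x(\mathbf r)$, every active $i\in B_\ell$ has $y_i=1$. Every $i\in B_\ell$ has $x_{i,\ell}\le y_i$, because $\ell(i)>\ell$.

If $y(B_\ell)\ge2$, then $z_\ell=0$. If $y(B_\ell)=0$, then $z_\ell=1$ and nobody in $B_\ell$ is active. If $y(B_\ell)=1$, say with $y_i=1$, then $z_\ell=x_{i,\ell}$ and nobody in $B_\ell-i$ is active; moreover $x_{i,\ell}=1$ implies $r_i>p_{\ell+1}$. In each case the claim follows from (2). □

We now choose the grid. Assume $2\le d\le H$. Let $\rho=\rho(d,H)$, and let $K$ satisfy $d^{K-1}<\rho\le d^K$. Set
$$p_1=H/\rho,\qquad p_{\ell+1}=p_\ell\,d^{\ell-1}/\rho\quad(1\le\ell\le K).$$
The equation $\Phi_d(\rho)=H$ says exactly that $p_{K+1}=\rho$. It also gives $H\ge2^{K(K-1)/2}$, so $\kappa:=K+1$ is $O(\sqrt{\log H})$. Define
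$$\theta_\ell=d^{-\ell}\Big(1-\frac\ell\kappa\Big),\qquad\Lambda=2\kappa\ln\big((d+1)\kappa H\big),\qquad\lambda_0=\Lambda,\qquad\lambda_\ell=\Lambda d^{\ell-1}\ \ (\ell\ge1).$$

**Rounding Algorithm (At Most $d$ Sellers)**

> For each seller $i$ and each $\ell=1,\dots,K+1$, independently:
> if $x_{i,\ell}\ge\theta_\ell$, mark $(i,\ell)$ with probability $\min\{1,\lambda_\ell x_{i,\ell}\}$.
> Set $r_i$ to the highest price $p_\ell$ for which $(i,\ell)$ is marked.

The pair $(i,K+1)$ is always marked. Each step down the grid multiplies the sampling rate by $d$ and divides the gap to the next price by $d$. These two effects cancel in the cost.

**LEMMA 3.4.** *For $0\le\ell\le K$, the rounded reserves satisfy* $\Pr[C>p_{\ell+1}]\le\frac1{\kappa H}+4\kappa\lambda_\ell\,z_\ell(x)$.

PROOF. Let $g=\theta_\ell-d\theta_{\ell+1}=d^{-\ell}/\kappa$, and note that $g\ge\theta_\ell/\kappa$. Let $\eta=1/((d+1)\kappa H)$. Call $J\subseteq B_\ell$ *heavy* if $y(J)\ge\theta_\ell-g/2$, and *light* otherwise. We use two facts.

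(i) *A heavy set $J$ contains no active seller with probability at most $\eta$.* The members with $y_j<\theta_{\ell+1}$ contribute at most $d\theta_{\ell+1}=\theta_\ell-g$ to $y(J)$, so the other members contribute at least $g/2$. Each of these others has $\ell(j)\ge\ell+1$ and $y_j\ge\theta_{\ell(j)}$. So $(j,\ell(j))$ is marked, which makes $j$ active, with probability at least $\min\{1,\lambda_{\ell+1}y_j\}$. All of these marks fail with probability at most $e^{-\lambda_{\ell+1}g/2}=\eta$.

(ii) *If $J$ is light and $\xi\ge\theta_\ell$, then $\xi\le2\kappa(\xi-y(J))$.* Indeed, $\xi-y(J)\ge\xi-\theta_\ell+\theta_\ell/(2\kappa)\ge\xi/(2\kappa)$.

By (2), the event $C>p_{\ell+1}$ can occur in two ways. The first is that nobody in $B_\ell$ is active. By (i), and by (ii) with $\xi=1$, this has probability at most $\eta+2\kappa(1-y(B_\ell))_+$.

The second is that some $i\in B_\ell$ has $r_i\ge p_\ell$ while nobody in $B_\ell-i$ is active. Fix $i$. The event requires a mark $(i,\ell')$ with $1\le\ell'\le\ell$, which is possible only if $x_{i,\ell}\ge x_{i,\ell'}\ge\theta_{\ell'}\ge\theta_\ell$. If $B_\ell-i$ is heavy, the probability is at most $\eta$. If it is light, then by (ii) the probability is at most
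$$\sum_{\ell'=1}^{\ell}\lambda_{\ell'}x_{i,\ell'}\le2\lambda_\ell x_{i,\ell}\le4\kappa\lambda_\ell\big(x_{i,\ell}-y(B_\ell-i)\big)_+ .$$
A union bound over these at most $d+1$ events finishes the proof. □

**THEOREM 3.5.** *Single-item Reverse MMR with at most $d$ sellers per profile has an $O(\rho(d,H)\log^2H)$-surrogate, and hence a randomized polynomial-time approximation with this ratio.*

PROOF. For $d>H$, use Theorem 3.2. Otherwise let
$$G_{\mathbf c}(x)=\rho+1+4\kappa\Lambda\rho\sum_{\ell=0}^Kp_{\ell+1}\,z_\ell(x).$$
We always have $C\le p_{K+1}+\sum_{\ell=0}^Kp_\ell\mathbf 1[C>p_{\ell+1}]$. The grid satisfies $\lambda_\ell p_\ell=\Lambda\rho\,p_{\ell+1}$ for every $0\le\ell\le K$. So Lemma 3.4 gives (S1).

By Lemma 3.3, the sum in $G_{\mathbf c}(x(\mathbf r))$ is at most the sum of the grid prices below $C(\mathbf r,\mathbf c)$. Consecutive prices among $p_1,\dots,p_K$ differ by a factor of at least 2, so this is at most $3C(\mathbf r,\mathbf c)$. Thus (S2) holds with $\alpha=2\rho+12\kappa\Lambda\rho=O(\rho\log^2H)$. □

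### 3.3. Two Sellers per Auction

**PROPOSITION 3.6.** *Single-item Reverse MMR with $d=2$ has a randomized polynomial-time 2-approximation.*

PROOF. Let $p_1>\dots>p_{K+1}=1$ consist of 1 and all input costs below $H$. By (2), rounding reserves down to this grid does not increase the spend. For reserves on the grid,
$$C=1+\sum_{\ell=0}^K(p_\ell-p_{\ell+1})\,\mathbf 1[C>p_{\ell+1}].$$
Replace the indicators by $z_\ell(x)$ and minimize the total over all profiles. By Lemma 3.3, the minimum is at most the optimal spend.

Draw a single $U$ uniformly from $(0,\frac12]$, and let $r_i$ be the highest $p_\ell$ with $x_{i,\ell}\ge U$. Then $i\in B_\ell$ is active exactly when $y_i\ge U$. Since $|B_\ell|\le2$, nobody in $B_\ell$ is active with probability at most $(1-y(B_\ell))_+$. The second case of (2) holds for $i$ only if $y(B_\ell-i)<U\le x_{i,\ell}$, which has probability at most $2(x_{i,\ell}-y(B_\ell-i))_+$. Hence $\Pr[C>p_{\ell+1}]\le2z_\ell(x)$. □

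## 4. ONLINE LEARNING ALGORITHMS

### 4.1. Regret-Minimization

An adversary fixes profiles $\mathbf c^1,\dots,\mathbf c^T$. In round $t$, the buyer chooses $\mathbf r^t$ and then observes $\mathbf c^t$. Following Kakade et al. [2009], the buyer's *$\alpha$-regret* is
$$\frac1T\sum_{t=1}^T\mathbb E\,C(\mathbf r^t,\mathbf c^t)\;-\;\alpha\cdot\min_{\mathbf r}\frac1T\sum_{t=1}^TC(\mathbf r,\mathbf c^t).$$

### 4.2. An Online Algorithm

We run online gradient descent [Zinkevich 2003] on the surrogate. Let $\Delta$ bound the diameter of $X$, and let $\Gamma$ bound the norms of the subgradients.

**Reverse MMR Algorithm (Online)**

> Choose any $x^1\in X$. In round $t$:
> play $\mathbf r^t=\mathrm{Round}(x^t)$;
> compute a subgradient $g^t$ of $G_{\mathbf c^t}$ at $x^t$;
> let $x^{t+1}$ be the Euclidean projection of $x^t-\frac{\Delta}{\Gamma\sqrt T}\,g^t$ onto $X$.

**THEOREM 4.1.** *In matroid environments, the algorithm has $\alpha$-regret at most $nH/\sqrt T$ for $\alpha=3(H\ln H)^{1/3}$. For a single item with at most $d$ sellers per round, it has $\alpha$-regret $n\cdot\mathrm{poly}(H)/\sqrt T$ for some $\alpha=O(\rho(d,H)\log^2H)$. Each round takes polynomial time.*

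PROOF. Gradient descent guarantees $\sum_tG_{\mathbf c^t}(x^t)\le\sum_tG_{\mathbf c^t}(x)+\Delta\Gamma\sqrt T$ for every $x\in X$. Take $x=x(\mathbf r)$, and apply (S1) on the left and (S2) on the right. The $\alpha$-regret is then at most $\Delta\Gamma/\sqrt T$.

In Section 3.1, each entry of a subgradient is $0$, $-H$, or $\lambda b\le H$. So we may take $\Delta=\sqrt n$ and $\Gamma=H\sqrt n$. In Section 3.2 there are $nK$ coordinates, and each entry of a subgradient has size $O(\kappa\Lambda dH)$ with $d\le H$. □

### 4.3. Consequences for Batch Learning

Given $T$ i.i.d. profiles, run the online algorithm and return $\mathbf r^t$ for a uniformly random $t$. Because $\mathbf r^t$ is independent of $\mathbf c^t$, the expected spend on a fresh profile is at most $\alpha$ times the optimum plus the regret bound. The optimum is at least 1, so $\mathrm{poly}(n,H,1/\epsilon)$ samples give the ratio $\alpha+\epsilon$.

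## 5. OFFLINE LOWER BOUNDS

In this section there is a single item, and $d$ and $H$ are constants. We say that the problem has *gap $\Gamma$* if, given an instance and a number $Y$, it is NP-hard to distinguish optimal spend at most $Y$ from optimal spend at least $\Gamma Y$.

Our reductions produce $m$ weighted profiles, of bounded total weight, with $Y\ge1$. To remove the weights, replace a profile of weight $w$ by $\lceil mHw\rceil$ copies. This multiplies every weighted spend by $mH$ and adds at most $mH$, so it loses at most a factor of 2 in the gap.

### 5.1. Warm-Up: Three Sellers per Auction

We start from vertex cover in cubic graphs [Chlebík and Chlebíková 2006]. There is a constant $\gamma>0$ such that, given a cubic graph on vertex set $V$ and a number $\tau$, it is NP-hard to distinguish whether the smallest vertex cover has size at most $\tau|V|$ or at least $\tau'|V|$, where $\tau'=(1+\gamma)\tau$. We may assume $\tau\ge\frac12$ and $\tau'\le1$, since otherwise the answer is immediate.

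**THEOREM 5.1.** *For $d=3$ and all sufficiently large $H$, Reverse MMR has gap $2^{\Omega(\sqrt{\log H})}$.*

PROOF. Let $K$ be the largest integer with $4^{K(K+1)}\le H$. Put $\sigma=4^K$ and $p_\ell=\sigma^{K+1-\ell}$, so that $p_0\le H$. The sellers are the strings $w\in V^\ell$ with $1\le\ell\le K$. There are two kinds of profiles.

- *Type $\ell$, for $0\le\ell<K$.* For each $w\in V^\ell$ and each edge $\{u,v\}$, sellers $wu$ and $wv$ bid $p_{\ell+1}$. If $\ell\ge1$, seller $w$ bids 1.
- *Type $K$.* For each $w\in V^K$, seller $w$ bids 1 alone.

The profiles of type $\ell$ share a total weight of $\sigma/p_\ell$ equally.

Suppose $U$ is a vertex cover of size at most $\tau|V|$. Give each $w\in U^\ell$ the reserve $p_\ell$, and all other sellers the reserve 1. Every profile of type $\ell<K$ then has an active seller with reserve at most $p_{\ell+1}$, so each such type contributes at most 1. Type $K$ contributes at most $1+\sigma\tau^K$. Since $\sigma\tau^K\ge2^K\ge K+1$, the total is at most $2\sigma\tau^K$.

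Now suppose every cover has size at least $\tau'|V|$, and fix any reserves. Call $w\in V^\ell$ *open* if $r_w\ge p_\ell$, and count the empty string as open. Let $\mu_\ell$ be the fraction of $V^\ell$ that is open. Call a profile of type $\ell<K$ *bad* if $w$ is open and $wu,wv$ are not, and let $\nu_\ell$ be the fraction of such profiles that are bad. A bad profile costs at least $p_\ell$. The total spend is therefore at least $\sigma(\mu_K+\sum_\ell\nu_\ell)$.

For each open $w$, the vertices $u$ with $wu$ open, together with one endpoint of each bad edge, form a vertex cover. The graph has $\frac32|V|$ edges, so $\mu_{\ell+1}+\frac32\nu_\ell\ge\tau'\mu_\ell$. Iterating gives $\mu_K+\frac32\sum_\ell\nu_\ell\ge(\tau')^K$. The spend is at least $\frac23\sigma(\tau')^K$.

After removing weights, the gap is $(1+\gamma)^K/6$, and $K=\Theta(\sqrt{\log H})$. □

### 5.2. The Tight Bound

A *projection game* with alphabet $[q]$ has left vertices $U$, right vertices $V$, a distribution $\mu$ on edges $e=(u,v)$, and maps $\pi_e:[q]\to[q]$. Its *value* is the maximum, over labelings $\phi:U\to[q]$ and $\psi:V\to[q]$, of $\Pr_e[\pi_e(\phi(u))=\psi(v)]$. We also write $\mu$ for the two marginals.

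**THEOREM 5.2 ([MINZER AND ZHENG 2024]).** *For every $\eta>0$ there is $q_0$ such that, for every $q\ge q_0$ and every $\delta>0$, it is NP-hard to distinguish projection games with alphabet $[q]$ and value at least $1-\delta$ from those with value at most $q^{-1+\eta}$.*

Minzer and Zheng state this for powers of 2. The form above follows by halving $\eta$ and padding both alphabets. We use the order of quantifiers in the abstract of their arXiv version, in which $\delta$ is chosen after $q$. Enlarging $q_0$, we assume $q_0^\eta\ge2^{15}$.

**The construction.** Fix integers $q_1,\dots,q_K\ge q_0$. Write $Q_\ell=q_1\cdots q_\ell$, with $Q_0=1$ and $Q=Q_K$. Define prices by
$$p_{K+1}=Q,\qquad p_\ell=p_{\ell+1}\cdot Q/Q_{\ell-1}\quad(1\le\ell\le K),$$
and assume that
$$H\ge Q\,p_1=Q^2\prod_{\ell=1}^K\frac{Q}{Q_{\ell-1}}. \tag{4}$$

Apply Theorem 5.2 $K$ times to the same SAT formula, with alphabets $[q_\ell]$ and $\delta=1/H$. This gives games $(U_\ell,V_\ell,\mu_\ell,\pi)$ for $1\le\ell\le K$. If the formula is satisfiable, all of them have value at least $1-\delta$. Otherwise game $\ell$ has value at most $s_\ell=q_\ell^{-1+\eta}$. For uniformity, let $U_{K+1}$ be a single vertex and let $q_{K+1}=1$.

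A *history* of length $\ell\le K$ is a sequence $h=((v_1,b_1),\dots,(v_\ell,b_\ell))$ with $v_j\in V_j$ and $b_j\in[q_j]$. Its *mass* is $\omega(h)=\prod_j\mu_j(v_j)$. The histories of length $\ell$ have total mass $Q_\ell$.

For $1\le\ell\le K+1$, the sellers of *layer $\ell$* are the triples $(h,u,a)$ with $h$ of length $\ell-1$, $u\in U_\ell$ and $a\in[q_\ell]$. The $q_\ell$ sellers that share $h$ and $u$ form the *team* $Z(h,u)$. The profiles are as follows.

- *Type 0.* For each $u\in U_1$, the members of $Z(\emptyset,u)$ bid $p_1$. The weight is $\mu_1(u)/p_1$.
- *Type $\ell$, for $1\le\ell\le K$.* Take a history $h$ of length $\ell-1$, an edge $e=(u,v)$ of game $\ell$, a label $a\in[q_\ell]$, and $u'\in U_{\ell+1}$. Let $h'$ be $h$ followed by $(v,\pi_e(a))$. The *leader* $(h,u,a)$ bids 1, and the members of $Z(h',u')$ bid $p_{\ell+1}$. The weight is $\omega(h)\,\mu_\ell(e)\,\mu_{\ell+1}(u')/p_{\ell+1}$.
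- *Type $K+1$.* For each history $h$ of length $K$, the unique seller with history $h$ bids 1 alone. The weight is $\omega(h)/Q$.

Each type has total weight at most 1; for $1\le\ell\le K$ the total is $Q_\ell/p_{\ell+1}$. At most $1+\max_\ell q_\ell$ sellers bid in any profile. The instance has polynomial size because $K$ and the $q_\ell$ are constants.

**LEMMA 5.3.** *If the formula is satisfiable, some reserves spend at most $3(K+1)$.*

PROOF. Let $(\phi_\ell,\psi_\ell)$ be labelings of value at least $1-\delta$, and let $\phi_{K+1}=1$. Call a history *honest* if $b_j=\psi_j(v_j)$ for all $j$. The honest histories of each length have total mass 1. Give the reserve $p_\ell$ to each layer-$\ell$ seller $(h,u,\phi_\ell(u))$ with $h$ honest, and the reserve 1 to everyone else.

Every type-0 profile costs $p_1$, so this type contributes 1.

Consider type $\ell$ with $1\le\ell\le K$. Profiles whose leader has reserve 1 cost 1 each, and contribute at most 1. The remaining profiles have total weight $1/p_{\ell+1}$. If the edge $e$ is satisfied, then $h'$ is honest and $Z(h',u')$ has an active member with reserve $p_{\ell+1}$; such profiles contribute at most 1. Those with $e$ unsatisfied cost at most $p_\ell$, and contribute at most $\delta p_\ell/p_{\ell+1}\le1$.

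Type $K+1$ contributes at most 1 from honest histories and at most 1 from the others. □

**LEMMA 5.4.** *If the formula is unsatisfiable, all reserves spend at least $g_1\cdots g_K/16$, where $g_\ell=1/(128s_\ell)$.*

PROOF. Fix reserves. A layer-$\ell$ seller is *open* if its reserve is at least $p_\ell$, and a team is *open* if it has an open member. A history $h$ of length $\ell-1$ is *live* if
$$\Pr_{u\sim\mu_\ell}[Z(h,u)\text{ is open}]\ge\tfrac12 .$$
Let $W_\ell$ be the total mass of the live histories of length $\ell$. Note that $g_\ell\le q_\ell$.

If the empty history is not live, then type 0 contributes at least $H/(2p_1)\ge Q/2$, by (4), and we are done. So assume $W_0=1$.

Suppose $W_\ell\ge g_\ell W_{\ell-1}$ for every $1\le\ell\le K$. The seller of a live history of length $K$ has reserve at least $Q$. So type $K+1$ contributes at least $W_K\ge g_1\cdots g_K$.

Otherwise, take the first $\ell$ with $W_\ell<g_\ell W_{\ell-1}$, and write $s=s_\ell$. Then $W_{\ell-1}\ge g_1\cdots g_{\ell-1}$. For a live $h$ of length $\ell-1$ and $v\in V_\ell$, let $L_h(v)$ be the set of labels $b$ such that $h$ followed by $(v,b)$ is live. We have
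$$\sum_{h\text{ live}}\omega(h)\ \mathbb E_v|L_h(v)|\le W_\ell<g_\ell W_{\ell-1}.$$
By Markov's inequality, the live histories with $\mathbb E_v|L_h(v)|\le2g_\ell=1/(64s)$ have mass at least $W_{\ell-1}/2$.

Fix one such $h$. For each $u$ with $Z(h,u)$ open, choose $\phi(u)$ so that $(h,u,\phi(u))$ is open. Define $\phi$ arbitrarily elsewhere. We claim that
$$\Pr_{e=(u,v)}\big[\pi_e(\phi(u))\in L_h(v)\big]\le\tfrac14 . \tag{5}$$
The vertices $v$ with $|L_h(v)|>1/(8s)$ have probability at most $\frac18$, again by Markov's inequality. Label each other $v$ with a uniformly random member of its list, if the list is nonempty. An edge counted in (5) and incident to such a vertex is then satisfied with probability at least $8s$. The game has value at most $s$, so these edges have probability at most $\frac18$. This proves (5).

Since $h$ is live, with probability at least $\frac12-\frac14$ over $e$ the leader $(h,u,\phi(u))$ is open and the corresponding history $h'$ is not live. In that case, with probability at least $\frac12$ over $u'$, the team $Z(h',u')$ is not open. The leader is then the only active seller, and is paid at least $p_\ell$. Type $\ell$ therefore contributes at least
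$$\frac{W_{\ell-1}}2\cdot\frac18\cdot\frac{p_\ell}{p_{\ell+1}}=\frac{W_{\ell-1}}{16}\,q_\ell\cdots q_K\ \ge\ \frac{g_1\cdots g_K}{16}.\qquad\square$$

**THEOREM 5.5.** *For every $\epsilon>0$ there is $d_0$ such that, for all $d,H\ge d_0$, single-item Reverse MMR with at most $d$ sellers per profile has gap $\rho(d,H)^{1-\epsilon}$. In particular, with no bound on participation, it is NP-hard to approximate within $H^{1/3-\epsilon}$.*

PROOF. We may assume $\epsilon<1$. Take $\eta=\epsilon/4$. By Lemmas 5.3 and 5.4, after removing weights the construction has gap at least
$$\frac{Q^{1-\eta}}{96(K+1)\,128^K}\ \ge\ \frac{Q^{1-\eta}}{2^{15K}}\ \ge\ Q^{1-2\eta}.$$
It remains to make $Q$ large subject to (4) and $q_\ell\le d-1$.

Let $q=d-1$ and $\rho'=\rho(q,H)\ge\rho(2,H)$. By (3), taking $d_0$ large ensures $q\ge q_0$, $\ln q\ge(1-\eta)\ln d$, and $\rho'\ge q_0^{1/\eta}$. Write $\rho'=q^Jy$ with $J\ge0$ an integer and $1\le y<q$. Use $J$ games with alphabet size $q$, followed by one with alphabet size $\lfloor y\rfloor$ if $y\ge q_0$. At least one game is used, and
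$$(\rho')^{1-\eta}\le\rho'/q_0\le Q\le\rho'.$$
Since $Q_{\ell-1}=q^{\ell-1}$ for $\ell\le K$, the right side of (4) is at most $\Phi_q(Q)\le\Phi_q(\rho')=H$, as required.

Finally, $Hq^j\ge(Hd^j)^{1-\eta}$ for every $j\ge0$, so the formula for $\rho$ gives $\rho'\ge\rho(d,H)^{1-\eta}$. The gap is at least $\rho(d,H)^{(1-\eta)^2(1-2\eta)}\ge\rho(d,H)^{1-\epsilon}$. For the last statement, take $d\ge H$. □

By (3), the factor $\log^2H$ in Theorem 3.5 is $\rho^{o(1)}$. Theorems 3.2, 3.5 and 5.5 thus give the first four rows of the table in Section 1.1. The fifth row follows from (3) and Theorem 3.5, with the lower bound from Theorem 5.5 for large $d$ and from Theorem 5.1 for bounded $d$. The last row is Proposition 3.6.

## 6. ONLINE LOWER BOUNDS

We adapt the sampling reduction of Roughgarden and Wang [2016] to costs. An online algorithm has *no $\alpha$-regret* if, for fixed $d$ and $H$ and each constant $\epsilon>0$, its $\alpha$-regret is at most $\epsilon$ after a number of rounds polynomial in $n$.

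**THEOREM 6.1.** *Suppose Reverse MMR with parameters $d$ and $H$ has gap $\Gamma$, and let $1\le\alpha<\Gamma/4$. Unless $NP\subseteq RP$, no polynomial-time online algorithm for these parameters has no $\alpha$-regret.*

PROOF. Given an offline instance, let $\bar C(\mathbf r)$ be the average spend over its profiles. We must distinguish $\min\bar C\le Y$ from $\min\bar C\ge\Gamma Y$, and we may assume $Y\ge1$.

Choose a polynomial $T$ for which the $\alpha$-regret is at most 1. Feed the algorithm $T$ profiles drawn independently and uniformly from the instance. Accept if some $\mathbf r^t$ has $\bar C(\mathbf r^t)<\Gamma Y$. This never accepts in the second case.

In the first case, $\mathbf r^t$ is independent of the profile in round $t$. The expected average spend of the best fixed reserves in hindsight is at most $Y$. So
$$\mathbb E\Big[\frac1T\sum_{t=1}^T\bar C(\mathbf r^t)\Big]\le\alpha Y+1\le2\alpha Y.$$
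By Markov's inequality, with probability at least $\frac12$ some $\mathbf r^t$ has $\bar C(\mathbf r^t)\le4\alpha Y<\Gamma Y$. □

Combining this with Theorems 4.1, 5.1 and 5.5, efficient online learning has the same thresholds as offline optimization. They are $H^{1/3\pm o(1)}$ for matroids, $\rho(d,H)^{1\pm o(1)}$ for a single item as $d$ grows, and $2^{\Theta(\sqrt{\log H})}$ for each fixed $d\ge3$.

## REFERENCES

M. Alekhnovich, S. Buss, S. Moran, and T. Pitassi. 2001. Minimum propositional proof length is NP-hard to linearly approximate. *J. Symbolic Logic* 66.

A. Archer and É. Tardos. 2002. Frugal path mechanisms. In *SODA*.

G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. 2007. Maximizing a submodular set function subject to a matroid constraint. In *IPCO*.

M. Chlebík and J. Chlebíková. 2006. Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science* 354.

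M. Derakhshan, N. Golrezaei, and R. Paes Leme. 2019. LP-based approximation for personalized reserve prices. In *EC*. arXiv:1905.01526.

M. Derakhshan, D. M. Pennock, and A. Slivkins. 2021. Beating greedy for approximating reserve prices in multi-unit VCG auctions. In *SODA*. arXiv:2007.12653.

I. Dinur and S. Safra. 2004. On the hardness of approximating label-cover. *Information Processing Letters* 89.

M. Dudík, N. Haghtalab, H. Luo, R. E. Schapire, V. Syrgkanis, and J. Wortman Vaughan. 2017. Oracle-efficient online learning and auction design. In *FOCS*.

V. Guruswami and Y. Zhou. 2012. Tight bounds on the approximability of almost-satisfiable Horn SAT and exact hitting set. *Theory of Computing* 8.

S. M. Kakade, A. T. Kalai, and K. Ligett. 2009. Playing games with approximation algorithms. *SIAM J. Comput.* 39.

S. Khanna, M. Sudan, L. Trevisan, and D. P. Williamson. 2001. The approximability of constraint satisfaction problems. *SIAM J. Comput.* 30.

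H. Minooei and C. Swamy. 2013. Near-optimal and robust mechanism design for covering problems with correlated players. arXiv:1311.6883.

D. Minzer and K. Z. Zheng. 2024. Near optimal alphabet-soundness tradeoff PCPs. In *STOC*. arXiv:2404.07441.

J. Morgenstern and T. Roughgarden. 2015. On the pseudo-dimension of nearly optimal auctions. In *NIPS*.

R. Niazadeh, N. Golrezaei, J. Wang, F. Susan, and A. Badanidiyuru. 2023. Online learning via offline greedy algorithms: Applications in market design and optimization. *Management Science*. arXiv:2102.11050.

R. Paes Leme, M. Pál, and S. Vassilvitskii. 2016. A field guide to personalized reserve prices. In *WWW*.

S. Palazzotto and A. Cristi. 2026. At what cost? (In)efficiency in first-price procurement auctions. arXiv:2611.03386.

C. J. Quinn and V. Aggarwal. 2026. Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992.

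T. Roughgarden and J. R. Wang. 2016. Minimizing regret with multiple reserves. In *EC*.

K. Talwar. 2003. The price of truth: Frugality in truthful mechanisms. In *STACS*.

M. Zinkevich. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.

U. Zwick. 1998. Finding almost-satisfying assignments. In *STOC*.
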